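# Features in Place of Samples: Learning the Optimal Adversarial Risk in the Latent Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a learned linear model can come to the smallest possible adversarial risk when features are added and samples are not. The setting is the latent space model, with $n$ samples and $m$ noisy measurements of a $d$-dimensional vector. For $\ell_\infty$ attacks, we compare the learner with an oracle that knows the distribution and spreads its weight over at least $k$ features. With noiseless labels, a small attack radius and sufficiently many features, the best achievable ratio of root adversarial risks is $1+(1+o(1))\sqrt{d/n}\,(\sqrt{2\log m}-\sqrt{2\log k})$. At a given proportion $k/m$, the excess therefore *decreases* with $m$. If the loadings come from a bounded distribution, $n=d$ samples attain the unrestricted optimum as $m\to\infty$. No fixed sample size gives this guarantee for $\ell_p$ attacks with $2\le p<\infty$. Adversarial training and lasso miss the effect: at every regularization level they need order $\log m$ samples to improve appreciably on the zero predictor.

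## I. Introduction

High dimension is usually counted as an obstacle to learning under $\ell_\infty$ attacks. Robust classification can require a number of samples polynomial in the number of features $m$ [2]. Even with a controlled $\ell_1$-norm, the usual error bounds grow with $\log m$ [3]–[5].

Ribeiro and Schön [1] examine linear regression by fixing the sample size $n$ and increasing $m$. In their latent space model, the minimum-norm solution gains $\ell_2$ robustness from the new features, while its $\ell_\infty$ robustness stalls or deteriorates. The lasso and $\ell_\infty$-adversarial training estimates shrink to zero.

Such curves mix three effects. The optimal adversarial risk changes with $m$, a small sample may not reveal the optimal predictor, and the estimator may use the sample poorly. We isolate the second effect: *at a fixed sample size, does adding features move the best possible learner toward the optimum or away from it?*

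One might expect a permanent gap, since each new feature has its own unknown loading and is observed only $n$ times. For $\ell_2$ attacks this is correct. For $\ell_\infty$ attacks it is not. A learner can discard almost all features without increasing its $\ell_1$-norm, and keep the few for which the evidence happens to be overwhelming.

### Contributions

1. In Sections IV-B and IV-C, we construct an estimator and prove an *oracle inequality* for arbitrary loadings.
   - (a) Against predictors spread over $k$ features, its relative excess with noiseless labels is at most of order $\log(2m/k)\sqrt{d/(n\log m)}$. Label noise costs a further factor $1+O_P(d/n)$.
   - (b) With noiseless labels and loadings from a bounded distribution, *$d$ samples attain the optimal $\ell_\infty$-adversarial risk* as $m\to\infty$.
2. In Section IV-D, we prove a lower bound for all learners of linear models, which *matches the leading constant*.
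3. In Section IV-E, we show that *a gap persists for every $2\le p<\infty$*.
4. In Section V, we show that adversarial training and lasso can require order $\log m/\delta^2$ samples, at attack radius $\delta$, where one sample is enough.

## II. Problem formulation

The latent space model [1], [6] is
$$x=Wz+u,\qquad y=\theta^\top z+\xi,\qquad W^\top W=\tfrac md I_d, \tag{1}$$
with independent $z\sim\mathcal N(0,I_d)$, $u\sim\mathcal N(0,I_m)$ and $\xi\sim\mathcal N(0,\sigma^2)$. The rows $w_j$ of $W$ are the *loadings*. Stacking $n$ independent samples gives
$$X=S+U,\qquad S=ZW^\top,\qquad \mathbf y=Z\theta+\boldsymbol\xi .$$
An estimator is a possibly randomized map from $(X,\mathbf y)$ to $\widehat\beta\in\mathbb R^m$. It may use $d$, $\sigma$ and the attack radius $\delta>0$, but it does not know $W$, $\theta$ or $Z$.

Norms without a subscript are Euclidean or operator norms. The risk and the *root adversarial risk* are
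$$R(\beta)=\sigma^2+\|\theta-W^\top\beta\|^2+\|\beta\|^2,$$
$$A_p(\beta)=\Big(\mathbb E\max_{\|\Delta x\|_p\le\delta_p}\big(y-(x+\Delta x)^\top\beta\big)^2\Big)^{1/2}.$$
Here $\delta_p=\delta m^{1/p}$, which is the $\ell_p$-norm of a change of $\delta$ in every feature. We write $A=A_\infty$.

Limits are taken as $m\to\infty$, and all other quantities may depend on $m$. This covers the input scalings of [1], which amount to changing $\delta$. We assume throughout that either $n\ge2d$, or $n\ge d$ and $n$ is bounded. Except in Section IV-E, we also assume
$$N:=\big\lceil n^2(1+1/\delta)^2\log^4m\big\rceil\le m^{1/3}. \tag{2}$$

We use three standard facts [7], [8]:

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- For $\epsilon\le1$, the unit sphere of $\mathbb R^n$ has an $\epsilon$-net of size at most $(3/\epsilon)^n$.
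- For $n\ge d$, the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$.

Put $\kappa=\sqrt d/s_{\min}(Z)$. Then $\kappa=O_P(\sqrt{d/n})$ and $1/\kappa=O_P(\sqrt n)$. If $d=o(n)$, then $\kappa=(1+o_P(1))\sqrt{d/n}$.

## III. Adversarial risk in the latent space model

Let $1/p+1/q=1$. By [1, Lemma 1], $A_p(\beta)^2=\mathbb E(|y-x^\top\beta|+\delta_p\|\beta\|_q)^2$. The residual is Gaussian, so, as in [9], [10],
$$A_p(\beta)=\Psi\big(\sqrt{R(\beta)},\,\delta_p\|\beta\|_q\big),\qquad \Psi(r,\tau)=\sqrt{r^2+2c_0r\tau+\tau^2},$$
where $c_0=\sqrt{2/\pi}$. On $[0,\infty)^2$, the function $\Psi$ is homogeneous, and it is increasing and 1-Lipschitz in each argument. Moreover,
$$\max(r,\;c_0r+\tau)\le\Psi(r,\tau)\le r+\tau. \tag{3}$$

The difficulty of competing with a predictor depends on how many features share its weight. We therefore define
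$$\mathrm{OPT}_k=\min_\beta\Psi\big(\sqrt{R(\beta)},\ \delta\max(\|\beta\|_1,k\|\beta\|_\infty)\big).$$
Thus $\mathrm{OPT}_1=\min A$, and $\mathrm{OPT}_k\le A(\beta)$ whenever no coordinate of $\beta$ carries more than a fraction $1/k$ of $\|\beta\|_1$.

The associated unit ball and support function are
$$B_k=\{b:\|b\|_1\le1,\ \|b\|_\infty\le1/k\},\qquad T_k(a)=\max_{b\in B_k}a^\top b .$$
Equivalently, $T_k(a)$ is the average of the $k$ largest values of $|a_j|$.

## IV. Learning robust models from many features

### A. Motivating example: features of two strengths

We start informally. Take $d=1$ and $y=z$. Suppose that $k$ unknown features have loading $a_0+\mu$ and the others have loading $a_0$, with $a_0,\mu>0$. The rescaled average of any large set of strong features predicts $y$ accurately and has $\ell_1$-norm $1/(a_0+\mu)$. This norm does not depend on the size of the set.

Score each feature by its inner product with $\mathbf y/\|\mathbf y\|$. The scores have unit noise, and the strong features are ahead by about $\mu\sqrt n$. The largest noise is about $\sqrt{2\log k}$ among the strong features and $\sqrt{2\log m}$ among the others. The top scores therefore belong to strong features once
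$$\mu\sqrt n>\sqrt{2\log m}-\sqrt{2\log k}.$$
At fixed $k/m$, the right side tends to zero.

The selected features look better than they are, because they were chosen partly for their noise. Their loadings must therefore be measured on independent data.

### B. The pooled estimator

The estimator has four steps.

1. **Latent coordinates.** Put $\Omega=d(XX^\top/m-I_n)$. The rows of $L\in\mathbb R^{d\times n}$ are the top $d$ unit eigenvectors of $\Omega$, each divided by the square root of its eigenvalue. If one of these eigenvalues is not positive, return $0$.

2. **Two copies of the inputs.** Draw a standard Gaussian $n\times m$ matrix $G$. With $\alpha=1/\sqrt{\log m}$, put
$$X'=X+\alpha G=S+U',\qquad X''=X-G/\alpha=S+U''.$$
The Gaussian matrices $U'$ and $U''$ are uncorrelated, hence independent. This splitting device is taken from [11], [12].

3. **Pools.** For $t\in\mathbb R^n$, find the $N$ entries of $X'^\top t$ that are largest in absolute value. Let $b(t)$ equal their signs divided by $N$ in those positions, and zero elsewhere. Ties are broken by index, and $\operatorname{sign}0=1$. Put
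$$\mathcal B=\{b(L^\top e):e\in\mathbb R^d,\ \|e\|=1\},\qquad \widehat a(b)=LX''b.$$

4. **Fit.** For $\vartheta,a\in\mathbb R^d$ and $\tau\ge0$, let
$$F_\vartheta(a,\tau)=\Psi\big(\sqrt{\sigma^2+\|\vartheta-a\|^2},\,\tau\big)^2 .$$
Return $\widehat\beta=\sum_b\widehat c_b\,b$, where $\widehat c$ solves the convex problem
$$\min_{c\in\mathbb R^{\mathcal B}}F_{L\mathbf y}\Big(\sum_bc_b\,\widehat a(b),\ \delta\|c\|_1\Big).$$

### C. Upper bound

For $N\le k\le m$, define
$$\Gamma_k=\sqrt{2\log(2m/N)}-\sqrt{2\log(k/N)}.$$
Multiplying and dividing by the sum of the two roots, and using (2), gives
$$\frac{\log2}{\sqrt{2\log m}}\le\Gamma_k\le\frac{2\log(2m/k)}{\sqrt{\log m}}. \tag{4}$$

**Theorem 1.** *For any $W$ and $\theta$ in (1), the pooled estimator satisfies, uniformly over $N\le k\le m$,*
$$A(\widehat\beta)\le\big(1+(1+o_P(1))\,\kappa\,\Gamma_k\big)\sqrt{1+25\zeta^2}\ \mathrm{OPT}_k,$$
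*where $\zeta=0$ if $\sigma=0$, and $\zeta=O_P(\sqrt{d/n})$ otherwise.*

The estimator does not need to know $k$, and the loadings need not be bounded. The bound is multiplicative, so it remains informative when the optimal risk is small. If new features resemble the old ones, the restriction to spread predictors can be removed.

**Corollary 2.** *Fix $n\ge d$, let $\sigma=0$, and let $\delta$ be bounded away from zero. Suppose that the empirical distribution of the loadings converges weakly to a compactly supported law $\pi$, and that $\max_j\operatorname{dist}(w_j,\operatorname{supp}\pi)\to0$. Then*
$$A(\widehat\beta)\le(1+o_P(1))\min_\beta A(\beta).$$

The hypothesis holds almost surely when the loadings are drawn independently from a bounded law with second moment $I_d/d$, and $W$ is then symmetrically normalized to satisfy (1).

The proofs use three lemmas. For a standard Gaussian $g$, write $\bar\Phi(s)=\mathbb P(g>s)$, $Q=\bar\Phi^{-1}$ and $H(r)=\mathbb E[g\mid g>Q(r)]$, with $Q(1)=-\infty$.

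**Lemma 3.** *For $0<r\le r'\le1$ and an absolute constant $C$,*
$$H(r)^2-H(r')^2\le2\log(r'/r),\qquad \sqrt{2\log(1/r)}-C\le H(r)\le\sqrt{2\log(1/r)}.$$
*The function $\psi(s)=\sqrt{2\log(1/\bar\Phi(s))}$ is increasing and 1-Lipschitz.*

The proof is in the Appendix. The lemma implies that, uniformly in $k$,
$$0\le H\big(\tfrac N{2m}\big)-H\big(\tfrac Nk\big)\le\frac{2\log(2m/k)}{H(\frac N{2m})+H(\frac Nk)}\le(1+o(1))\Gamma_k. \tag{5}$$

Next, put $\eta=4\sqrt{n/N}\,\log m$. By (2), we have $\eta(1+1/\delta)\le4/(\sqrt n\log m)$. Together with (4), this gives, uniformly in $k$,
$$\eta=o(\Gamma_k),\qquad \eta(1+1/\delta)=o_P\big(\min(1,\kappa\Gamma_k)\big). \tag{6}$$

The second lemma makes the argument of Section IV-A precise for arbitrary loadings.

**Lemma 4.** *Let $\widetilde U$ be an $n\times m$ matrix of independent $\mathcal N(0,\nu^2)$ entries, independent of $Z$, with $1\le\nu\le2$. With probability tending to one, for all unit $t\in\mathbb R^n$ and all $N\le k\le m$,*
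$$T_N(\widetilde U^\top t)\le\nu H\big(\tfrac N{2m}\big)+\eta, \tag{7}$$
$$T_N\big((S+\widetilde U)^\top t\big)\ge(1-\eta)\,T_k(S^\top t)+\nu H\big(\tfrac Nk\big)-\eta. \tag{8}$$

*Proof.* Condition on $Z$ and fix $t$. Write $a=S^\top t$ and $\widetilde U^\top t=\nu g$, where $g\sim\mathcal N(0,I_m)$.

For $s=Q(N/2m)$, we have $T_N(g)\le s+\frac1N\sum_j(|g_j|-s)_+$. The right side has mean $H(N/2m)$.

For the lower bound, consider the $k$ indices with the largest $|a_j|$. Let $J$ consist of those for which $\operatorname{sign}(a_j)g_j>Q(N/k)$. Then $|J|$ is binomial with mean $N$, so
$$\mathbb E\min(|J|/N,1)\ge1-\tfrac1{2\sqrt N}.$$
The vector with entries $\operatorname{sign}(a_j)\mathbf 1_{j\in J}/\max(|J|,N)$ belongs to $B_N$. Given its size, $J$ is a uniform subset of the $k$ indices, and each selected $\operatorname{sign}(a_j)g_j$ has mean $H(N/k)$. Hence
$$\mathbb E\,T_N(a+\nu g)\ge\big(1-\tfrac1{2\sqrt N}\big)\big(T_k(a)+\nu H(\tfrac Nk)\big)\ge(1-\eta)T_k(a)+\nu H(\tfrac Nk)-\tfrac\eta4 .$$

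The function $T_N$ is $N^{-1/2}$-Lipschitz. Each left side in (7) and (8) therefore deviates from its mean by $\eta/2$ with probability at most $2e^{-N\eta^2/32}=2e^{-n\log^2m/2}$. Take a union bound over an $m^{-2}$-net of size at most $(3m^2)^n$.

Finally, $\|S\|+\|\widetilde U\|\le m$ with probability tending to one. Passing from the net to the sphere then changes each side by at most $1/m\le\eta/8$. ∎

The third lemma shows that label noise has only a second-order effect. It is also proved in the Appendix.

**Lemma 5.** *Let $\widehat P$ minimize $F_{\vartheta'}$ over a convex set $\mathcal C\subset\mathbb R^d\times[0,\infty)$. If $\|\vartheta-\vartheta'\|\le\zeta\sigma$, then $F_\vartheta(\widehat P)\le(1+25\zeta^2)F_\vartheta(P)$ for every $P\in\mathcal C$.*

*Proof of Theorem 1.* All inequalities below hold with probability tending to one.

*Step 1: the latent coordinates are nearly orthonormal.* The matrix $UW$ is $\sqrt{m/d}$ times a standard Gaussian matrix. Thus
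$$\|\Omega-ZZ^\top\|\le\tfrac{2d}m\|Z\|\,\|UW\|+d\,\|UU^\top/m-I_n\|=O_P(dn/\sqrt m).$$
Relative to $s_{\min}(Z)^2=d/\kappa^2$, this error is $O_P(n/\sqrt m)=O_P(\eta)$. Put $M=LZ$. Weyl's inequality and the identity $L\Omega L^\top=I_d$ give
$$\|L\|=(1+O_P(\eta))\,\kappa/\sqrt d,\qquad \|MM^\top-I_d\|=O_P(\eta). \tag{9}$$
Put $V=WM^\top$, so that $LS=V^\top$.

*Step 2: every pool is measured accurately.* The vector $b(t)$ is determined by the signs of $m^2$ linear forms in $t$: the entries of $X'^\top t$ and their pairwise sums and differences. By the standard face count for hyperplane arrangements, these forms have at most $(2m^2+1)^n$ sign patterns.

The resulting family of pools is independent of $U''$. For each member $b$, we have $U''b\sim\mathcal N\big(0,\frac{1+\log m}NI_n\big)$. Gaussian concentration and a union bound yield
$$\sup_{t\in\mathbb R^n}\|U''b(t)\|\le\sqrt{\tfrac{1+\log m}N}\,\big(\sqrt n+\sqrt{8n\log m}\big)\le\eta. \tag{10}$$
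Since (7), (8) and (10) are uniform in $t$, they apply to directions that depend on the data.

*Step 3: each pool is nearly the best in its direction.* For a unit vector $e\in\mathbb R^d$, put $t=L^\top e$, $b=b(t)$ and $h(e)=e^\top\widehat a(b)$. Then $S^\top t=Ve$ and
$$h(e)=T_N(X'^\top t)-t^\top U'b+t^\top U''b .$$
Apply Lemma 4 to $U'$, for which $\nu\to1$, and use $t^\top U'b\le T_N(U'^\top t)$. With (10), this gives
$$h(e)\ge(1-\eta)T_k(Ve)-\|L\|\Big(\nu H\big(\tfrac N{2m}\big)-\nu H\big(\tfrac Nk\big)+3\eta\Big).$$
By (5), (6) and (9), there is $\kappa'=(1+o_P(1))\kappa$, not depending on $e$ or $k$, such that
$$(1-\eta)T_k(Ve)\le h(e)+\kappa'\Gamma_k/\sqrt d\qquad(N\le k\le m). \tag{11}$$

*Step 4: the additive error is a relative error.* The $k$-th largest absolute entry of a vector $a$ is at most $T_k(a)$. Consequently,
$$\|a\|\le NT_N(a)+\Big(\sum_{k>N}T_k(a)^2\Big)^{1/2}.$$
Using (11) for all $k$ at once, we obtain
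$$(1-\eta)\|Ve\|\le(N+\sqrt m)\,h(e)_++\frac{\kappa'}{\sqrt d}\Big[N\Gamma_N+\Big(\sum_{k>N}\Gamma_k^2\Big)^{1/2}\Big].$$
The bracket is $O(\sqrt{m/\log m})$, by (2), (4) and $\sum_{k\le m}\log^2(2m/k)=O(m)$. By (9), the left side is $(1+o_P(1))\sqrt{m/d}$. Therefore $h(e)\ge(1-o_P(1))/\sqrt d$, uniformly in $e$.

Substituting this into (11) and using (6) gives
$$T_k(Ve)\le\Lambda_k\,h(e),\qquad \Lambda_k=1+(1+o_P(1))\kappa\Gamma_k .$$
The left side is the support function of $V^\top B_k$. Also, $h$ is at most the support function of $K=\operatorname{conv}\{\pm\widehat a(b):b\in\mathcal B\}$. Hence
$$V^\top B_k\subset\Lambda_kK. \tag{12}$$

*Step 5: comparison of risks.* The point $\widehat P=(\sum_b\widehat c_b\widehat a(b),\,\delta\|\widehat c\|_1)$ minimizes $F_{L\mathbf y}$ over the convex cone
$$\mathcal C=\{(a,\tau):\tau\ge0,\ a\in(\tau/\delta)K\}.$$
We have $L\mathbf y=M\theta+L\boldsymbol\xi$. If $\sigma>0$, put $\zeta=\|L\boldsymbol\xi\|/\sigma$. Then $\mathbb E[\zeta^2\mid X]\le d\|L\|^2$, so $\zeta=O_P(\sqrt{d/n})$.

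Let $\beta$ attain $\mathrm{OPT}_k$. By (12), the point
$$P=\big(V^\top\beta,\ \Lambda_k\delta\max(\|\beta\|_1,k\|\beta\|_\infty)\big)$$
belongs to $\mathcal C$. Since $M\theta-V^\top\beta=M(\theta-W^\top\beta)$, Lemma 5 and (9) give
$$\sqrt{F_{M\theta}(\widehat P)}\le(1+O_P(\eta))\,\Lambda_k\sqrt{1+25\zeta^2}\ \mathrm{OPT}_k .$$

It remains to return to the true risk. We have $\|\widehat\beta\|_1\le\|\widehat c\|_1$, $\|\widehat\beta\|\le\|\widehat c\|_1/\sqrt N$, and
$$M(\theta-W^\top\widehat\beta)=M\theta-\sum_b\widehat c_b\widehat a(b)+LU''\widehat\beta .$$
By (10), the last term has norm at most $\eta\|L\|\|\widehat c\|_1$. Also, $\delta\|\widehat c\|_1\le F_{M\theta}(\widehat P)^{1/2}$. The Lipschitz property of $\Psi$ and (9) now give
$$A(\widehat\beta)\le\big(1+O_P(\eta(1+1/\delta))\big)\sqrt{F_{M\theta}(\widehat P)}.$$
By (6), the factors involving $\eta$ can be absorbed into $\Lambda_k$. ∎

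*Proof of Corollary 2.* Take $k=\lceil m/\log m\rceil$, so that $\Gamma_k\to0$. By Theorem 1, it suffices to show that $\mathrm{OPT}_k\le(1+o(1))\min A$.

For a unit vector $e$, put $h_\pi(e)=\max_{w\in\operatorname{supp}\pi}|w^\top e|$. For each $\epsilon>0$, the fraction of loadings with $|w_j^\top e|>h_\pi(e)-\epsilon$ is eventually bounded away from zero. Also, $\max_j|w_j^\top e|\le h_\pi(e)+o(1)$. Thus both $T_1(We)$ and $T_k(We)$ converge to $h_\pi(e)$.

The convergence is uniform in $e$, since the loadings are bounded and these functions are therefore equi-Lipschitz. As $T_1(We)\ge1/\sqrt d$, it follows that $W^\top B_1\subset(1+o(1))W^\top B_k$.

So for every $\beta$ there is $\beta'\in(1+o(1))\|\beta\|_1B_k$ with $W^\top\beta'=W^\top\beta$. Its Euclidean norm is at most $(1+o(1))A(\beta)/(\delta\sqrt k)$. Using $\beta'$ in the definition of $\mathrm{OPT}_k$ gives $\mathrm{OPT}_k\le(1+o(1))A(\beta)$. ∎

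### D. Lower bound

**Theorem 6.** *Let $\sigma=0$, $\delta\le1/(2\sqrt d)$ and $N\le k=o(m)$. Put $\Gamma=\sqrt{2\log m}-\sqrt{2\log k}$. For every $\varepsilon\in(0,1)$ and every estimator, there are models (1) in which*
$$A(\widehat\beta)\ge\big(1+(1-\varepsilon)\sqrt{d/n}\ \Gamma\big)\,\mathrm{OPT}_k$$
*with probability at least $\frac12-o(1)$. The probability tends to one if $n\to\infty$.*

In this range $\Gamma_k=O(\Gamma)$, so Theorems 1 and 6 agree in order. If also $\log(n/\delta)=o(\log m)$, then $\Gamma_k/\Gamma\to1$. If in addition $d=o(n)$, the constants agree, and the best achievable ratio is
$$1+(1+o(1))\sqrt{\frac dn}\,\Big(\sqrt{2\log m}-\sqrt{2\log k}\Big). \tag{13}$$

The two theorems also give a threshold. Fix $n\ge d$ and $\delta\le1/(2\sqrt d)$, and let $\sigma=0$ and $k\ge N$. A ratio tending to one can be guaranteed **if and only if** $\log(m/k)=o(\sqrt{\log m})$.

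*Proof of Theorem 6.* Put $\omega=\varepsilon/8$, $m'=m-d+1$ and $\mu=(1-4\omega)\Gamma/\sqrt n$. We will use
$$\log\frac mk=\Gamma\sqrt{2\log k}+\frac{\Gamma^2}2=\Gamma\sqrt{2\log m}-\frac{\Gamma^2}2. \tag{14}$$

*The models.* Let $J$ be a uniformly random $k$-subset of $\{1,\dots,m'\}$. The first column $w$ of $W$ has entries $a_0+\mu\mathbf 1_{j\in J}$ for $j\le m'$, and zeros afterwards. The other columns are $\sqrt{m/d}$ times the last $d-1$ coordinate vectors. Let $\theta=(1,0,\dots,0)^\top$.

By (14), $d\mu^2k/m\le2(k/m)\log(m/k)\to0$. We can therefore choose $a_0=(1+o(1))/\sqrt d$, not depending on $J$, so that (1) holds. Put
$$\gamma=\mu/a_0=(1-\varepsilon/2+o(1))\sqrt{d/n}\,\Gamma .$$
The predictor $\mathbf 1_J/(k(a_0+\mu))$ and (3) show that
$$\mathrm{OPT}_k\le\frac{\delta+k^{-1/2}}{a_0(1+\gamma)}.$$

*Reduction to locating $J$.* Let $f=\sum_{j\in J}|\widehat\beta_j|/\|\widehat\beta\|_1$, with $f=0$ if $\widehat\beta=0$. Then $|w^\top\widehat\beta|\le a_0(1+f\gamma)\|\widehat\beta\|_1$. For large $m$ we have $\delta/a_0<c_0$, so (3) gives
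$$A(\widehat\beta)\ge c_0|1-w^\top\widehat\beta|+\frac{\delta\,|w^\top\widehat\beta|}{a_0(1+f\gamma)}\ge\frac{\delta}{a_0(1+f\gamma)}.$$
It follows that
$$\frac{A(\widehat\beta)}{\mathrm{OPT}_k}\ge\frac{1+\gamma\,(1-f(1+\gamma))}{1+1/(\delta\sqrt k)}.$$
By (2) and (14), $1/(\delta\sqrt k)\le1/(n\log^2m)=o(\min(1,\gamma))$.

The event $\|\mathbf y\|\le(1+2\omega)\sqrt n$ has probability at least $1/2$, and its probability tends to one if $n\to\infty$. It remains to show that $f(1+\gamma)\to0$ in probability on this event.

*Locating $J$ is hard.* Reveal $Z$ to the estimator, and condition on a value in the event. The first column of $Z$ is $\mathbf y$. Let $X_j$ be the $j$-th column of $X$. For $j\le m'$, define
$$s_j=\mathbf y^\top X_j/\|\mathbf y\|-a_0\|\mathbf y\|=\mu'\mathbf 1_{j\in J}+g_j,\qquad \mu'=\mu\|\mathbf y\|\le(1-2\omega)\Gamma,$$
where the $g_j$ are independent standard Gaussians.

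The posterior probability of $J$ is proportional to $\exp(\mu'\sum_{j\in J}s_j)$. Swapping two indices shows that the one with the larger score is more likely to belong to $J$. The posterior mean of $f$ is at most the largest of these inclusion probabilities. Hence
$$\mathbb E f\le\mathbb P(\arg\max_js_j\in J).$$

Choose $s_0$ with $\psi(s_0)=\sqrt{2\log m}-\omega\Gamma$. By Lemma 3, $\psi(s_0-\mu')\ge\sqrt{2\log k}+\omega\Gamma$. Then (14) gives
$$k\,\bar\Phi(s_0-\mu')\le(k/m)^{\omega^2},\qquad m\,\bar\Phi(s_0)\ge(m/k)^{\omega}.$$
If the largest score belongs to $J$, then either some score in $J$ exceeds $s_0$ or none of the other scores does. There are at least $m/2$ other scores, so
$$\mathbb E f\le(k/m)^{\omega^2}+\exp\big(-\tfrac12(m/k)^\omega\big).$$
Since $\gamma=O(\sqrt{\log(m/k)})$ and $m/k\to\infty$, we get $(1+\gamma)\mathbb Ef\to0$. This proves the bound on average over $J$, and hence for some fixed $J$. ∎

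### E. Finite values of $p$

When $p<\infty$, concentrating the weight on a few features increases $\|\beta\|_q$. The learner then has to rely on features about which it is unsure. Uncertainty about their signs alone creates a gap.

**Theorem 7.** *Let $2\le p<\infty$, $\sigma=0$, $\theta\ne0$ and $\delta\le1/(2\sqrt d)$. Let $W_0$ satisfy the normalization in (1) and have rows of norm at most $w_{\max}$. Obtain $W$ by multiplying these rows by independent uniform signs. For all $m$ and $n$, every estimator satisfies*
$$\mathbb E\,A_p(\widehat\beta)\ge\frac{1+\frac1{3p}(1+2w_{\max}^2)^{-n/2}}{1+1/\delta_p}\ \min_\beta A_p(\beta),$$
*even if it knows $W_0$, $\theta$ and $Z$.*

For fixed $n$ and $\delta$, the factor has a limit greater than one, since $\delta_p\to\infty$. In particular, the theorem applies to loadings drawn from a symmetric bounded law, for which Corollary 2 gives ratio one at $p=\infty$.

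*Proof.* Put $\varrho=\min\{\|\beta\|_q:W^\top\beta=\theta\}$. Neither $\varrho$ nor $\min A_p$ depends on the signs. Since $q\le2$, (3) gives $\min A_p\le(1+\delta_p)\varrho$.

By duality, $\varrho=\theta^\top v$ for some $v$ with $\|Wv\|_p=\|W_0v\|_p=1$. Since $\|Wv\|_p\ge m^{1/p}\|v\|/\sqrt d$, we have $\delta_p\|v\|\le1/2$.

Let $\mathcal F$ be the information available to the estimator, including its own randomness. Put $\overline W=\mathbb E[W\mid\mathcal F]$ and $\chi=\|\overline Wv\|_p\le1$. Write $\varrho=v^\top(\theta-\overline W^\top\widehat\beta)+\widehat\beta^\top\overline Wv$. Then
$$\delta_p\varrho\le\tfrac12\|\theta-\overline W^\top\widehat\beta\|+\chi\,\delta_p\|\widehat\beta\|_q\le\frac{2+\chi}3\,\mathbb E[A_p(\widehat\beta)\mid\mathcal F].$$
The last step uses (3), Jensen's inequality and $2c_0/3>1/2$. Consequently,
$$\mathbb E A_p(\widehat\beta)\ge\delta_p\varrho\Big(1+\frac{1-\mathbb E\chi}3\Big). \tag{15}$$

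Let $w_j^0$ be the rows of $W_0$, and put $r_j=Zw_j^0$. The $j$-th row of $\overline W$ is $\tanh(r_j^\top X_j)\,w_j^0$. Given $Z$, the density of $X_j$ relative to $\mathcal N(0,I_n)$ is $e^{-\|r_j\|^2/2}\cosh(r_j^\top X_j)$. Jensen's inequality gives
$$\mathbb E[1-\tanh^2(r_j^\top X_j)\mid Z]=e^{-\|r_j\|^2/2}\,\mathbb E_g\frac1{\cosh(\|r_j\|g)}\ge e^{-\|r_j\|^2}.$$
The mean of the right side is $(1+2\|w_j^0\|^2)^{-n/2}$. Since $|\tanh|^p\le\tanh^2$, we obtain $\mathbb E\chi^p\le1-(1+2w_{\max}^2)^{-n/2}$. Thus
$$1-\mathbb E\chi\ge\tfrac1p(1+2w_{\max}^2)^{-n/2},$$
and (15) completes the proof. ∎

## V. Adversarial training and lasso

Adversarial training against $\ell_\infty$ attacks and lasso minimize, respectively,
$$\frac1n\sum_i\big(|y_i-x_i^\top\beta|+\lambda\|\beta\|_1\big)^2\quad\text{and}\quad\frac1n\sum_i(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1 .$$
Both select and fit on the same noise. They therefore overrate the selected features and give them too little weight.

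**Proposition 8.** *With probability tending to one, the following bounds hold for every $\lambda>0$ and every minimizer $\widetilde\beta$ of either objective.*

*(a) If all loadings have norm at most $w_{\max}$, then*
$$A(\widetilde\beta)\ge A(0)-w_{\max}\|\mathbf y\|/\sqrt{\log m}.$$

*(b) If $d=1$, $\theta=1$, $\sigma=0$ and all $w_j=\pm1$, then*
$$A(\widetilde\beta)\ge\frac{\sqrt{\log m}}{\|\mathbf y\|+\sqrt{\log m}}.$$

*Proof.* Let $\bar\beta$ be an interpolator of minimum $\ell_1$-norm. Comparing objective values gives $\|\widetilde\beta\|_1\le\|\bar\beta\|_1$. By linear programming duality,
$$\|\bar\beta\|_1=\max_{\|t\|=1}\frac{\mathbf y^\top t}{\|X^\top t\|_\infty}.$$
Apply (8) to $U$ with $k=m$. By Lemma 3 and $N\le m^{1/3}$, for large $m$ and all unit $t$,
$$\|X^\top t\|_\infty\ge(1-\eta)T_m(S^\top t)+1.1\sqrt{\log m}.$$

This gives $\|\widetilde\beta\|_1\le\|\mathbf y\|/\sqrt{\log m}$. Part (a) follows from $A(\widetilde\beta)\ge A(0)-\|W^\top\widetilde\beta\|$.

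In (b), $T_m(S^\top t)=|\mathbf y^\top t|$ and $\eta\|\mathbf y\|=o_P(1)$. Hence $\|\widetilde\beta\|_1\le\|\mathbf y\|/(\|\mathbf y\|+\sqrt{\log m})$. Now use $A(\widetilde\beta)\ge1-\|\widetilde\beta\|_1$. ∎

Since $\|\mathbf y\|=O_P(\sqrt n)A(0)$, part (a) shows that, with bounded loadings, both methods are asymptotically no better than the zero predictor when $n=o(\log m)$. Ribeiro and Schön [1] observed such a collapse at a fixed regularization level and explained it through input scaling. For large enough $m$, it occurs at every level and every scaling.

Part (b) concerns the weak features example of [1], [13], with unknown signs. There $\mathrm{OPT}_m\le\delta+m^{-1/2}$, so the pooled estimator achieves $(1+o_P(1))\delta$ from one sample. For $\delta\le1/4$, adversarial training and lasso need order $\log m/\delta^2$ samples to achieve $2\delta$.

## VI. Discussion

### A. Related work

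*Sample complexity of robust learning.* Schmidt et al. [2] prove a lower bound polynomial in $m$ for a Gaussian classification model whose signal-to-noise ratio per feature vanishes. In (1), the average of that ratio is constant. They also give a Bernoulli model in which thresholding the inputs permits robust classification from one sample. Yin et al. [3] bound adversarial Rademacher complexities. Xing et al. [9] obtain minimax rates for robust regression under $\ell_2$ attacks. Ribeiro et al. [4] and Xie and Huo [5] prove lasso-type prediction bounds for $\ell_\infty$-adversarial training. We know of no earlier minimax result in which the excess adversarial risk decreases with the number of features.

*Robustness in latent models.* The closest work is that of Javanmard and Mehrabi [14], on classification with features on a low-dimensional manifold. They show that the gap between the standard and adversarial risks of the Bayes classifier vanishes under a condition that reads $\delta\sqrt d\to0$ in our normalization. They also study $\ell_2$-adversarial training. Dohmatob and Scetbon [10] characterize the population optimum for linear regression up to constants. Our results concern the finite-sample gap to the optimum, including radii at which the attack has a nonvanishing cost.

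*Benefits of redundant features.* For the ordinary risk, these are studied in [6], [15]. Ranade and Sahai [16] show that one sample can suffice for accurate prediction from many noisy sensors, provided that the predictor overshoots the training label. They also compute the adversarial sensitivity of predictors in the span of the data. Proposition 8 is an $\ell_1$ counterpart of the undershooting of interpolators that they describe.

*Selection and averaging.* Regression on averaged features appears in [17]. The separation $\sqrt{2\log m}-\sqrt{2\log k}$ is familiar from sparse Gaussian mixtures, where it governs the maximum test [18] and signal discovery [19]. Our lower bound rests on the same comparison of maxima. The new points are that this separation controls arbitrary loadings in all latent directions at once, through (12), and that it determines the learnable adversarial risk.

### B. Limitations

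All predictors considered here are linear. The proofs use Gaussian feature noise of known variance, both for splitting and for the tail estimates. The convex program has at most $(2m^2+1)^d$ variables, a bound that is polynomial only for fixed $d$.

The gain from features is logarithmic, and condition (2), which we have not optimized, requires $m$ to be very large. The results describe what the data permit and make no claim about performance at moderate sizes. Corollary 2 does not cover unbounded loading distributions, although Theorem 1 still applies to them.

## VII. Conclusion

In the latent space model, features can replace samples in learning an $\ell_\infty$-robust predictor. With noiseless labels, the rate of exchange is given by (13): at a given proportion of useful features, the excess depends on $n$ and $m$ through the product $n\log m$. With loadings from a bounded distribution, $d$ samples reach the optimum in the limit. For $2\le p<\infty$ a gap remains at every sample size. Adversarial training and lasso move in the opposite direction, and need more samples as features are added.

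## References

[1] A. H. Ribeiro and T. B. Schön, "Overparameterized linear regression under adversarial attacks," *IEEE Trans. Signal Process.*, 2023. arXiv:2204.06274.

[2] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry, "Adversarially robust generalization requires more data," *NeurIPS*, 2018.

[3] D. Yin, K. Ramchandran, and P. Bartlett, "Rademacher complexity for adversarially robust generalization," *ICML*, 2019.

[4] A. H. Ribeiro, D. Zachariah, F. Bach, and T. B. Schön, "Regularization properties of adversarially-trained linear regression," *NeurIPS*, 2023.

[5] Y. Xie and X. Huo, "High-dimensional (group) adversarial training in linear regression," arXiv:2405.13940, 2024.

[6] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, 2022.

[7] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

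[8] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[9] Y. Xing, R. Zhang, and G. Cheng, "Adversarially robust estimate and risk analysis in linear regression," *AISTATS*, 2021.

[10] E. Dohmatob and M. Scetbon, "Robust linear regression: Phase-transitions and precise tradeoffs for general norms," arXiv:2308.00556, 2023.

[11] D. G. Rasines and G. A. Young, "Splitting strategies for post-selection inference," *Biometrika*, 2023.

[12] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, 2025.

[13] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry, "Robustness may be at odds with accuracy," *ICLR*, 2019.

[14] A. Javanmard and M. Mehrabi, "Adversarial robustness for latent models: Revisiting the robust-standard accuracies tradeoff," arXiv:2110.11950, 2021.

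[15] F. Bunea, S. Strimas-Mackey, and M. Wegkamp, "Interpolating predictors in high-dimensional factor regression," *J. Mach. Learn. Res.*, 2022.

[16] G. Ranade and A. Sahai, "The fourth quadrant: A stylized view of benign misfitting," arXiv:2608.01032, 2026.

[17] M. Y. Park, T. Hastie, and R. Tibshirani, "Averaged gene expressions for regression," *Biostatistics*, 2007.

[18] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, 2004.

[19] T. T. Cai and W. Sun, "Optimal screening and discovery of sparse signals with applications to multistage high throughput studies," *J. R. Stat. Soc. B*, 2017.

## Appendix: Additional proofs

### A. Proof of Lemma 3

Let $\varphi$ be the standard Gaussian density. From $rH(r)=\varphi(Q(r))$ we get $rH'=Q-H$. Therefore
$$r\,\frac{d}{dr}\big(H^2+2\log r\big)=2(1+QH-H^2)=2\operatorname{Var}(g\mid g>Q)\ge0.$$
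This proves the first inequality. Taking $r'=1$ gives the upper bound on $H$. The lower bound follows from $H\ge\max(Q,0)$ and the Mills-ratio estimate $Q(r)=\sqrt{2\log(1/r)}-o(1)$ as $r\to0$.

Finally, $\psi'(s)=H(\bar\Phi(s))/\psi(s)$, which lies in $(0,1]$ by the upper bound on $H$. ∎

### B. Proof of Lemma 5

If $\sigma=0$, then $\vartheta=\vartheta'$ and the claim is immediate. Otherwise, write $P=(a,\tau)$, $\widehat P=(\widehat a,\widehat\tau)$ and $\Delta=\|P-\widehat P\|$.

We have $\Psi(r,\tau)^2=(1-c_0)(r^2+\tau^2)+c_0(r+\tau)^2$ and $1-c_0>1/5$. Thus $F_{\vartheta'}-\frac15\|\cdot\|^2$ is convex on $\mathbb R^d\times[0,\infty)$. The optimality of $\widehat P$ gives
$$F_{\vartheta'}(P)-F_{\vartheta'}(\widehat P)\ge\Delta^2/5 .$$

Put $\rho(a)=\sqrt{\sigma^2+\|\vartheta-a\|^2}-\sqrt{\sigma^2+\|\vartheta'-a\|^2}$. The function $\sqrt{\sigma^2+\|\cdot\|^2}$ is 1-Lipschitz, and its Hessian has norm at most $1/\sigma$. Hence $|\rho|\le\zeta\sigma$, and $\rho$ is $\zeta$-Lipschitz.

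The difference $D=F_\vartheta-F_{\vartheta'}$ equals a constant plus $2(\vartheta'-\vartheta)^\top a+2c_0\tau\rho(a)$. Writing
$$\widehat\tau\rho(\widehat a)-\tau\rho(a)=(\widehat\tau-\tau)\rho(\widehat a)+\tau(\rho(\widehat a)-\rho(a)),$$
we obtain $D(\widehat P)-D(P)\le\zeta(4\sigma+2\tau)\Delta$. Therefore
$$F_\vartheta(\widehat P)-F_\vartheta(P)\le\zeta(4\sigma+2\tau)\Delta-\frac{\Delta^2}5\le\frac54\zeta^2(4\sigma+2\tau)^2\le25\zeta^2(\sigma^2+\tau^2).$$
Since $\sigma^2+\tau^2\le F_\vartheta(P)$, the claim follows. ∎
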